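# A Short Analysis of Query Selection for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system wants to find, in a set $F$ of experts, one whose ratings are within distance $\eta$ of those of a new user. Dasgupta, Lee and Long proved that a greedy choice of questions succeeds after at most $2\,\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta))$ queries. Here $\mathrm{opt}(F,\eta)$ is the best possible worst-case number of queries, and $\deg(F,\eta)$ is the largest number of other experts within distance $2\eta$ of an expert. We give a short, self-contained proof of this theorem, for the same algorithm, with the leading factor 2 replaced by 1. Each round is analyzed by following a single path in an optimal decision tree for the original problem.

**Keywords:** collaborative filtering, membership queries, greedy algorithms, decision trees

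## 1. Introduction

Before a recommender system can advise a newcomer, it has to learn something about the newcomer's tastes. One approach is to request ratings of selected items until the system can name a previous user, or *expert*, whose ratings are close to the newcomer's overall. Every request is an inconvenience, so the items should be selected with care.

In the idealized version of this problem, ratings are binary and some expert matches the user exactly. This is learning with membership queries (Angluin, 1988). The natural rule is "query-by-committee" (Seung et al., 1992), which asks about the item on which the remaining experts disagree most. It is within a logarithmic factor of optimal (Arkin et al., 1998), and short proofs of this are known (Dasgupta et al., 2003; Bshouty and Makhoul, 2018). A simple analysis of a different algorithm for exact identification appears in (Szyfelbein, 2026).

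The main theorem of (Dasgupta et al., 2003), their Theorem 6, concerns the general case. Ratings are compared with an integer-valued metric, and the user is only promised to be within distance $\eta$ of some expert. The theorem states that a weighted form of query-by-committee finds such an expert using at most

$$2\,\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta)) \tag{1}$$

queries.

Their proof, the only one of (1) that we know, treats the situation after each query as a new learning problem. This calls for a second model, in which every expert has its own error quota. An adaptive adversary is constructed for that model, and its answers are shown to be legal. Two further arguments, one for the degree and a simulation for the optimum, then compare each new problem with the original one.

In this paper, we prove (1) without these steps. We record the answers already received, together with the least informative answers to all other questions, in a single function. Following this function down an optimal decision tree for the *original* problem leads to one expert. At most $1+\deg(F,\eta)$ experts are near that one, and the answers along the path rule out all the others, so some question on the path makes enough progress. A standard count finishes the proof, and also saves a factor of 2 in the first term.

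The ingredients have precedents. Running an optimal learner against a fixed function, which need not be a legal target, is the idea behind the extended teaching dimension (Moshkov, 1982; Hegedűs, 1995; see also Hellerstein et al., 1996). It was applied to greedy algorithms in (Hanneke, 2006) and (Guillory and Bilmes, 2010), and our choice of least informative answers is the one made in the latter paper. An adversary that repeats past answers to the optimal learner is used in (Yuan and Tang, 2022), and in the simulation of Dasgupta et al. Our use of the triangle inequality is taken from the proof of Lemma 5 of Dasgupta et al. The final count is the classical charging argument for Set Cover (Johnson, 1974; Lovász, 1975; Chvátal, 1979). Our contribution is to combine these into a direct proof of (1).

The closest general results are those on interactive submodular cover (Guillory and Bilmes, 2010), which have been extended to adversarial noise (Guillory and Bilmes, 2011). They do not apply as they stand to the algorithm considered here. Its measure of progress is not submodular, and its number of queries is not bounded by any multiple of the optimum (see Section 3.1). Our proof relies on none of the results cited above.

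## 2. Membership Queries

Let $X$ be a finite set of items, $Y$ a finite set of ratings, and $F$ a nonempty set of functions from $X$ to $Y$, the experts. The user is an unknown function $g:X\to Y$, called the *target*, and a query $x$ is answered with $g(x)$.

We view a deterministic algorithm that asks at most $k$ queries as a decision tree of depth at most $k$. Each internal node is labeled with an item and has a child for every rating. Each leaf is labeled with an expert. A sequence of answers that no permitted target could give leads immediately to a leaf with an arbitrary label. Thus *every* function from $X$ to $Y$ determines a path to a leaf.

In this section, $Y=\{0,1\}$, the target belongs to $F$, and $\mathrm{opt}(F)$ is the least depth of a tree that identifies every target. The arguments for this case are known, and we include them as a guide. Only Lemma 1 is used later.

### 2.1. Analysis

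The first lemma turns a guarantee about each round into a bound on the number of rounds.

LEMMA 1. *Let $k,D\ge 0$ and $W_0>W_1>\dots>W_T\ge 1$ be integers such that*

$$W_{t-1}\le D+k\,(W_{t-1}-W_t)\qquad\text{for } 1\le t\le T.$$

*Then $T\le k\ln(W_0/m)+D+m-1$ for every integer $m$ with $1\le m\le W_0$.*

**Proof:** For each $t$, give every integer in $(W_t,W_{t-1}]$ the price $1/(W_{t-1}-W_t)$. The prices add up to $T$. None exceeds 1, so the integers $2,\dots,D+m$ contribute at most $D+m-1$. Any other priced integer is $D+i$ for some $m<i\le W_0$. If it lies in $(W_t,W_{t-1}]$, then $i\le k(W_{t-1}-W_t)$, so its price is at most $k/i$. Finally, $\sum_{i=m+1}^{W_0}1/i\le\ln(W_0/m)$. □

Query-by-committee keeps the list $L$ of experts that match all answers so far. While $|L|>1$, it queries an item on which the minority within $L$ is as large as possible.

THEOREM 2. *If $|F|\ge2$, query-by-committee asks at most $\mathrm{opt}(F)\left(1+\ln\frac{|F|}{\mathrm{opt}(F)}\right)$ queries.*

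**Proof:** Let $k=\mathrm{opt}(F)$. In a given round, let $s\ge1$ be the size of the largest minority. The answer removes at least $s$ experts from $L$; in particular, $1\le k\le|F|-1$. Follow the majority vote of $L$ down an optimal tree. At most $s$ members of $L$ leave this path at each node, and at most one reaches the leaf. Hence $|L|\le1+ks$. Apply Lemma 1 to the successive values of $|L|$, with $D=1$ and $m=k$. □

## 3. The General Case

Now let $Y$ be any finite set with an integer-valued metric $\ell$, and let $\eta\ge0$ be an integer. For $S\subseteq X$, write

$$d_S(f,g)=\sum_{x\in S}\ell(f(x),g(x)),\qquad d=d_X.$$

A function $g:X\to Y$ is a *legal target* if $d(f,g)\le\eta$ for some $f\in F$, and the task is to output such an $f$. Let $\mathrm{opt}(F,\eta)$ be the least depth of a tree that does this for every legal target, and let

$$\deg(F,\eta)=\max_{h\in F}\,|\{f\in F: 0<d(f,h)\le2\eta\}|.$$

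### 3.1. Algorithm

Let $S$ be the set of items queried so far. The *weight* of an expert $f$ is

$$w(f)=\max\{0,\ \eta+1-d_S(f,g)\}.$$

Divide the experts of positive weight into groups, putting two in the same group when they agree on $X-S$. Form a list $L$ by taking one heaviest expert from each group.

If $L$ has a single member, the algorithm outputs it. Otherwise, it computes the weight that the members of $L$ would lose if $x$ were answered with $y$,

$$c(x,y)=\sum_{f\in L}\min\{w(f),\ \ell(f(x),y)\},$$

and queries an item attaining

$$s=\max_{x\in X-S}\ \min_{y\in Y}\ c(x,y).$$

Ties are broken arbitrarily. There are at most $|X|$ queries, so the running time is polynomial.

This is exactly the algorithm $B_{F,\eta}$ of (Dasgupta et al., 2003). In their notation, $F_t$ consists of the restrictions of the members of $L$ to $X-S$, the weights are $1+\mu_t$, and $c=\sum_f\ell'_{f,t}$.

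We measure progress by the total weight $W=\sum_{f\in L}w(f)$. For example, take two items, binary ratings with the 0–1 loss, $F=\{00,11\}$, and $\eta=2$. On the target $00$, the algorithm asks two queries, although $\mathrm{opt}(F,\eta)=0$. The values of $W$ are $6,5,3$, so an item gains more when asked second than when asked first. This justifies the two remarks on submodular cover in the introduction.

### 3.2. Analysis

Put $k=\mathrm{opt}(F,\eta)$ and $D=(\eta+1)(1+\deg(F,\eta))$. The next lemma takes the place of the inequality $|L|\le1+ks$.

LEMMA 3. *Whenever the algorithm asks a query, $W\le D+ks$.*

**Proof:** Define $u:X\to Y$ as follows. For $x\in S$, let $u(x)=g(x)$. For $x\notin S$, choose $u(x)$ so that $c(x,u(x))\le s$, which is possible by the definition of $s$. Follow $u$ down an optimal tree. Let $P$ be the set of items on the path, so that $|P|\le k$, and let $h$ be the expert at the leaf.

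The experts within distance $2\eta$ of $h$ have total weight at most $D$. Consider any other $f\in L$. The function $v$ that equals $u$ on $P$ and $f$ elsewhere reaches the same leaf. If $d(f,v)\le\eta$, then $v$ would be a legal target, giving $d(h,v)\le\eta$ and hence $d(f,h)\le2\eta$. Therefore

$$\eta+1\le d(f,v)=d_P(f,u)\le d_S(f,g)+d_{P-S}(f,u).$$

That is, $w(f)\le d_{P-S}(f,u)$. A sum of nonnegative terms that is at least $w(f)$ remains so when each term is capped at $w(f)$, so

$$w(f)\le\sum_{x\in P-S}\min\{w(f),\ \ell(f(x),u(x))\}.$$

Summing over these $f$ gives $W-D\le\sum_{x\in P-S}c(x,u(x))\le ks$. □

THEOREM 4. *For every legal target $g$, algorithm $B_{F,\eta}$ outputs an expert within distance $\eta$ of $g$ after at most*

$$\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta))-1$$

*queries.*

**Proof:** An expert $f^*$ with $d(f^*,g)\le\eta$ always has positive weight, so $W\ge1$ throughout. When only one group is left, the output agrees with $f^*$ outside $S$ and is at least as heavy. It is therefore at least as close to $g$, and so is correct.

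Consider a round in which a query is asked. Two members of $L$ differ on some item outside $S$, and any rating of that item costs one of them at least 1. Hence $s\ge1$.

When $x$ is queried, all members of a group incur the same loss. A heaviest member thus remains heaviest, and groups can merge or vanish but cannot split. So the next list can be taken from within $L$; its total weight does not depend on this choice. It follows that $W$ falls by at least $c(x,g(x))\ge s$.

By Lemma 3, the successive values of $W$ satisfy the hypothesis of Lemma 1, starting from $W_0=(\eta+1)|F|\ge D$. Taking $m=D$ bounds the number of queries by $k\ln(W_0/D)+2D-1$, as claimed. □

Since $1+\deg(F,\eta)\le|F|$, the logarithm is nonnegative, and Theorem 4 implies (1).

## 4. Conclusion

The general case of query selection can be analyzed in the same way as the idealized one, using one path of one optimal tree in each round.

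The symmetry of $\ell$ and the triangle inequality were used only to pass from $d(f,v)\le\eta$ and $d(h,v)\le\eta$ to $d(f,h)\le2\eta$. Theorem 4 therefore holds for any nonnegative integer loss that vanishes exactly on equal ratings, provided that $1+\deg(F,\eta)$ is replaced by the maximum, over $h\in F$, of the number of experts $f$ for which such a $v$ exists. This is one way to relax the metric assumption, a direction suggested by Dasgupta et al.

The example in Section 3.1 shows that this algorithm needs some additive term. Our argument does not address their question of whether another efficient algorithm can find an expert within distance $\eta$ with no dependence on the degree.

## References

Angluin, D.: 1988, 'Queries and concept learning'. *Machine Learning* **2**, 319–342.

Arkin, E. M., H. Meijer, J. S. B. Mitchell, D. Rappaport, and S. Skiena: 1998, 'Decision trees for geometric models'. *International Journal of Computational Geometry and Applications* **8**(3), 343–364.

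Bshouty, N. H. and W. Makhoul: 2018, 'On polynomial time constructions of minimum height decision tree'. arXiv:1802.00233.

Chvátal, V.: 1979, 'A greedy heuristic for the set-covering problem'. *Mathematics of Operations Research* **4**(3), 233–235.

Dasgupta, S., W. S. Lee, and P. M. Long: 2003, 'A theoretical analysis of query selection for collaborative filtering'. *Machine Learning* **51**, 283–298.

Guillory, A. and J. Bilmes: 2010, 'Interactive submodular set cover'. *Proceedings of the International Conference on Machine Learning* pp. 415–422. arXiv:1002.3345.

Guillory, A. and J. Bilmes: 2011, 'Simultaneous learning and covering with adversarial noise'. *Proceedings of the International Conference on Machine Learning*.

Hanneke, S.: 2006, 'The cost complexity of interactive learning'. Unpublished manuscript.

Hegedűs, T.: 1995, 'Generalized teaching dimensions and the query complexity of learning'. *Proceedings of the Eighth Conference on Computational Learning Theory* pp. 108–117.

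Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins: 1996, 'How many queries are needed to learn?'. *Journal of the ACM* **43**(5), 840–862.

Johnson, D. S.: 1974, 'Approximation algorithms for combinatorial problems'. *Journal of Computer and System Sciences* **9**, 256–278.

Lovász, L.: 1975, 'On the ratio of optimal integral and fractional covers'. *Discrete Mathematics* **13**, 383–390.

Moshkov, M. Y.: 1982, 'On conditional tests'. *Soviet Physics Doklady* **27**(7), 528–530.

Seung, H. S., M. Opper, and H. Sompolinsky: 1992, 'Query by committee'. *Proceedings of the Fifth Workshop on Computational Learning Theory* pp. 287–294.

Szyfelbein, M.: 2026, 'Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover'. arXiv:2604.12036.

Yuan, J. and S. Tang: 2022, 'Worst-case adaptive submodular cover'. arXiv:2210.13694.
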